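\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vt}{\vartheta}
\newcommand{\vf}{\varphi}
\newcommand{\CU}{\mathcal{U}}

\title{Flatness and Minimal Compensators for a Family of\\ Under-Actuated Surface Vessels with Non-Circular Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The under-actuated surface vessel with non-circular hull and linear damping is known to be linearizable by a compensator with four states, which yields integrator chains of orders 4 and 6. We study a larger family, whose sway equation contains an arbitrary smooth damping law $\vf(v)$ and constant multiples of $ur$, $uv$, $vr$, $r$ and $r^2$. The coefficient $-\gamma$ of $ur$ is assumed to satisfy $\gamma>0$, $\gamma\neq1$. Such a vessel is linearizable on some open set by a regular dynamic compensator if and only if the $uv$ term is absent and $\vf$ is affine on some interval. In that case four states, and the orders 4 and 6, are optimal. The compensator may have any dimension, may depend on time, and need not be endogenous.
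\end{abstract}

\section{Introduction}\label{intro}

A designer who wishes to linearize a vehicle by dynamic feedback needs to know whether this can be done at all, and how large the compensator must be. For the unmanned surface vessel (USV) driven by a surge force and a yaw moment, the circular hull, or hovercraft, is a textbook flat system \cite{SRA}, whereas other hulls were believed not to be flat \cite{DDJF}. Klotz and Vassiliou \cite[Theorem 1]{KV} showed that the diagonal, linearly damped model with non-circular hull is nevertheless dynamic feedback linearizable. Their extension ``of order 6'' adds four integrators and produces chains of orders 4 and 6. This leaves open whether a smaller compensator exists, and whether the result survives the further hydrodynamic terms used in practice.

We answer both questions for the family
\begin{equation}\label{usv}
\begin{aligned}
&\dot x=u\cos\theta-v\sin\theta, && \dot u=F_1(u,v,r)+u_1,\\
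&\dot y=u\sin\theta+v\cos\theta, && \dot v=-\gamma u(r+\kappa v)+f(v,r),\\
&\dot\theta=r, && \dot r=F_2(u,v,r)+u_2,
\end{aligned}
\end{equation}
in which
\[
f(v,r)=kvr+c_1r+c_2r^2-\vf(v).
\]
Here $x,y,\theta$ are position and heading, $u,v,r$ are the surge, sway and yaw velocities, and $u_1,u_2$ are the inputs. The functions $F_1,F_2,\vf$ are smooth and otherwise arbitrary, and $\gamma,\kappa,k,c_1,c_2$ are real constants. Throughout we assume
\begin{equation}\label{hyp}
\gamma>0,\qquad\gamma\neq1 .
\end{equation}
For a diagonal mass matrix, $\gamma$ is the ratio of surge to sway inertia, and $\gamma=1$ is the hovercraft.

The model of \cite{KV} has $\kappa=k=c_1=c_2=0$ and $\vf$ linear. The family also contains the pivot-point models, in which $\dot v$ is a combination of $r$ and $v$ with coefficients affine in $u$; see \cite{PK}. On regions where $v$ and $r$ have fixed signs, it contains second-order modulus damping in $v$ and $r$ as well \cite{Fossen}.

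Our result, Theorem \ref{main}, is that under \eqref{hyp} the system \eqref{usv} is dynamic feedback linearizable on some open set exactly when $\kappa=0$ and $\vf$ is affine on some interval. Moreover, every regular linearizing compensator has at least four states, and four suffice. The sufficiency is a direct extension of the construction in \cite{KV}. The converse and the lower bound are the main contribution.

The vessel of \cite{KV} is also examined by Hartl \cite[Example 7.15]{Hartl}, with an algorithm that searches for flat outputs. General tests exist for restricted classes of compensators, such as two-dimensional endogenous feedbacks \cite{GKS} and successive one-fold prolongations \cite{NRL}. For compensators of unrestricted size, the standard obstruction is the ruled manifold criterion of Rouchon \cite{Rouchon} and Sluis \cite{Sluis}, which every system \eqref{usv} satisfies. The difficulty of excluding parametrizations of all orders for a system that passes this test is discussed by Avanessoff and Pomet \cite{AP}. Like these authors, we vary the highest derivative in a parametrization, an idea that goes back to Hilbert \cite{Hilbert}. For the USV the resulting curves can be integrated explicitly, and they are then excluded by function-theoretic arguments.

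\subsection{Flatness and parametrizations}\label{defs}

Let $t,z^i_j$ $(1\le i\le N,\ j\ge0)$ be coordinates on the space of jets of $N$ functions $z^1,\dots,z^N$ of $t$. A dot denotes the total derivative. Every function and open set below involves only finitely many coordinates.

\begin{definition}\label{param}
A \emph{parametrization} of \eqref{usv} consists of smooth functions $x,y,\theta,u,v,r,u_1,u_2$ on a nonempty open set $\CU$ of this jet space which satisfy \eqref{usv} and are \emph{unconstrained}: any finitely many of
\begin{equation}\label{free}
t,\ x,\ y,\ \theta,\ v,\ u,\ r,\ \dot u,\ \dot r,\ \ddot u,\ \ddot r,\ \dots
\end{equation}
have independent differentials on a dense subset of $\CU$.
\end{definition}

The system is \emph{flat} if it has a parametrization in which the $z^i$, the \emph{flat outputs}, are in turn functions of the variables \eqref{free}.

A \emph{compensator} is a system
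\[
\dot\zeta=G(t,\mathbf x,\zeta,\nu),\qquad (u_1,u_2)=H(t,\mathbf x,\zeta,\nu),
\]
where $\mathbf x$ is the state of \eqref{usv} and $\nu\in\mathbb R^N$ is a new input. It is \emph{regular} if the closed loop leaves the variables \eqref{free} unconstrained. Prolongations, and more generally endogenous feedbacks, are regular. We call \eqref{usv} \emph{dynamic feedback linearizable} if, for some regular compensator, the closed loop is static feedback equivalent on an open set to a Brunovsky normal form.

If this normal form has chains of orders $\ell_1,\dots,\ell_N$, then
\begin{equation}\label{count}
\ell_1+\dots+\ell_N=6+\dim\zeta,
\end{equation}
and we obtain a parametrization involving only $t$ and the $z^i_j$ with $j\le\ell_i$. It therefore suffices to prove our negative results for parametrizations.

\section{Rulings of the USV}\label{rulings}

The static feedback transformation induced by
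\[
x+\ii y\mapsto x+\ii y+\ii(c_2/\gamma)e^{\ii\theta},\qquad u\mapsto u-c_2r/\gamma
\]
preserves the form of \eqref{usv} and the data $\gamma,\kappa,c_1,\vf$. It replaces $c_2$ by $0$ and $k$ by $k-\kappa c_2$. Whenever we analyse a given parametrization we may thus assume $c_2=0$. We shall also use the body-frame position $p+\ii q=(x+\ii y)e^{-\ii\theta}$, which satisfies
\begin{equation}\label{pq}
\dot p=u+rq,\qquad\dot q=v-rp .
\end{equation}

Fix a parametrization and one component $z=z^i$ on which it depends, and write $\partial_j=\partial/\partial z_j$. The \emph{order} $\ord F$ of a function $F$ is the largest $j$ with $\partial_jF\not\equiv0$, or $-\infty$ if there is none. An \emph{$h$-line} is a segment along which only $z_h$ varies. If $\ord F\le j$, then $\partial_{j+1}\dot F=\partial_jF$. Hence $\ord\dot F=\ord F+1$, and
\begin{equation}\label{affine}
\ord F<h\ \Longrightarrow\ \text{$F$ is constant and $\dot F$ is affine in $z_h$ on every $h$-line.}
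\end{equation}

We shrink $\CU$ to a smaller open box whenever convenient. Each function that we meet may then be assumed to vanish either identically or nowhere. By Definition \ref{param}, the second alternative holds for any nonzero polynomial in the variables \eqref{free}. In particular $r\neq0$.

Let $h$ be the largest of the orders of $x,y,\theta,v$. Then $h\ge0$, because these four functions determine the others. The functions $u=\dot x\cos\theta+\dot y\sin\theta$, $r=\dot\theta$ and $\dot v$ are affine in $z_{h+1}$. Applying $\partial_{h+1}^2$ to the sway equation gives
\[
\partial_{h+1}u\cdot\partial_{h+1}r=0 .
\]
The two factors cannot both vanish, since $\dot x,\dot y,\dot\theta,\dot v$ would then have order at most $h$. This is the ruled manifold criterion for \eqref{usv}, and it leaves two alternatives:
\begin{itemize}
\item the \emph{yaw ruling}: $\partial_h\theta\neq0$ and $\ord u\le h$;
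\item the \emph{surge ruling}: $\partial_hp\neq0$ and $\ord r\le h$.
\end{itemize}
In both cases the sway equation reads
\begin{equation}\label{contact}
\dot v=g\dot\sigma+e,
\end{equation}
with the following data.
\[
\begin{array}{l|cccc}
 & \sigma & g & e & Q\\ \hline
\text{yaw} & \theta & -\gamma u+kv+c_1 & -\gamma\kappa uv-\vf(v) & (x,y)\\
\text{surge} & p & -\gamma(r+\kappa v) & f(v,r)-grq & (\theta,q)
\end{array}
\]
The quantities $e$ and $\dot Q$ are functions of $Q,\sigma,v,g$, all of which have order at most $h$. Hence $\ord Q<h$. We use $\sigma$ as the parameter on $h$-lines, and a prime on a variable denotes its derivative with respect to this parameter. Applying $\partial_{h+1}$ to \eqref{contact} gives
\begin{equation}\label{vprime}
v'=g .
\end{equation}

In each case we shall integrate \eqref{vprime} and apply the next lemma to the constants of integration.

\begin{lemma}\label{key}
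Suppose $v=V(\sigma,\alpha)$, where $V$ is real-analytic and $\alpha=(\alpha_1,\dots,\alpha_l)$ has order less than $h$. Then
\begin{equation}\label{alphadot}
\sum_iV_{\alpha_i}\dot\alpha_i=e .
\end{equation}
Suppose further that a real-analytic function $s=s(\sigma,\alpha)$ is affine and non-constant in $z_h$ on each $h$-line. Then, for every value taken by $\alpha$, the $2l$ functions $V_{\alpha_i},\,sV_{\alpha_i}$ of $\sigma$ are linearly dependent over $\mathbb R$.
\end{lemma}

\begin{proof}
By \eqref{vprime} we have $g=V_\sigma$, so \eqref{contact} becomes \eqref{alphadot}. By \eqref{affine}, $\dot\alpha_i=a_i+b_is$ with $a_i,b_i$ constant on $h$-lines.

Assume that the $2l$ functions are independent for some value of $\alpha$. Being analytic, they have nonzero Wronskian at some point of a corresponding $h$-line. Near this point, differentiate \eqref{alphadot} along $h$-lines $2l-1$ times and solve for the $a_i,b_i$. This expresses $\dot\alpha$ as a function of $Q,\sigma,\alpha$. The same is true of $\dot Q$ and $g$. Consequently the $2j+2$ functions
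\[
\sigma,\dot\sigma,\dots,\sigma^{(j)},\quad g,\dot g,\dots,g^{(j)}
\]
are functions of the $j+l+3$ quantities $Q,\alpha,\sigma,\dots,\sigma^{(j)}$.

On the other hand, these $2j+2$ functions together with $Q$ and $v$ are obtained by an invertible triangular change of variables from members of \eqref{free}. These members are $x,y,\theta,v$ together with $u,\dots,u^{(j)},r,\dots,r^{(j-1)}$ for the yaw ruling, and the same with $u$ and $r$ interchanged for the surge ruling. So the $2j+2$ functions are independent, which is absurd for large $j$.
\end{proof}

\section{Obstructions to Dynamic Feedback Linearization via Rulings}\label{obstructions}

\subsection{The yaw ruling}\label{yaw}

We show that this ruling never occurs. By \eqref{affine}, the velocity
\[
P=\dot x+\ii\dot y=(u+\ii v)e^{\ii\theta}
\]
is affine in $z_h$. It is not constant on $h$-lines, because $\gamma\neq1$ and
\[
\operatorname{Im}(P'e^{-\ii\theta})=u+v'=(1-\gamma)u+kv+c_1\neq0 .
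\]
So $P=(\xi+\ii s)e^{\ii\psi}$, where the real functions $\xi,\psi$ have order less than $h$, and $s$ is affine and non-constant in $z_h$. Putting $\vt=\theta-\psi$, we have
\begin{equation}\label{line}
(u+\ii v)e^{\ii\vt}=\xi+\ii s,\qquad s'\cos\vt=(1-\gamma)u+kv+c_1 .
\end{equation}
Thus $\cos\vt\neq0$, and after adding a multiple of $\pi$ to $\psi$ we may take $|\vt|<\pi/2$.

Let $\tau=\tan\vt$. Then
\begin{equation}\label{us}
u=\frac{\xi}{\cos\vt}+v\tau,\qquad s=\frac{v}{\cos\vt}+\xi\tau,
\end{equation}
and \eqref{vprime} becomes the linear equation
\begin{equation}\label{ode}
v'=(k-\gamma\tau)v-\frac{\gamma\xi}{\cos\vt}+c_1 .
\end{equation}
Its solution is
\begin{equation}\label{V}
v=\mu\Big(n-\gamma\xi S+c_1\int_0^\vt\frac{d\vt}{\mu}\Big),\qquad
\mu=e^{k\vt}\cos^\gamma\vt,\qquad S=\int_0^\vt\frac{d\vt}{\mu\cos\vt},
\end{equation}
where $\ord n<h$. Define $I=-v'/(\gamma\mu)$. Differentiating \eqref{ode} gives $v''=(k-\gamma\tau)v'-\gamma s/\cos\vt$, that is,
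\begin{equation}\label{IS}
dI/dS=s .
\end{equation}

Apply Lemma \ref{key} with $\alpha=(n,\xi,\psi)$. Since $V_n=\mu$, $V_\xi=-\gamma\mu S$ and $V_\psi=\gamma\mu I$, the six functions
\begin{equation}\label{six}
1,\quad S,\quad I,\quad s,\quad sS,\quad sI
\end{equation}
of $\vt$ are linearly dependent for every value taken by $(n,\xi)$. The following lemma, proved in Appendix \ref{appA}, shows how exceptional this is.

\begin{lemma}\label{picard}
Assume \eqref{hyp}. For $(n,\xi)\in\mathbb R^2$, define the functions $v,u,s,S,I$ of $\vt\in(-\pi/2,\pi/2)$ as above. Suppose that, at every point of a smooth regular arc in the $(n,\xi)$-plane, $s$ is non-constant and the functions \eqref{six} are linearly dependent. Then $\gamma=3$, $k=c_1=0$, and $\xi=0$ along the arc.
\end{lemma}

The map $(n,\xi)$ is not constant on any open subset of $\CU$, since $\theta,v,u$ would otherwise be functions of $\theta$ and $\psi$. Hence its differential is nonzero on a dense set, and each point of that set lies on a curve whose image is a regular arc. Lemma \ref{picard} gives $\gamma=3$, $k=c_1=0$ and $\xi\equiv0$.

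In this remaining case $v=n\cos^3\vt$, $I=n\tau$ and $s=n/(1+\tau^2)$, with $n\neq0$. Lemma \ref{key}, now with $\alpha=(n,\psi)$, says that
\[
1,\quad\tau,\quad\frac1{1+\tau^2},\quad\frac\tau{1+\tau^2}
\]
are linearly dependent. They are not. Hence no parametrization has the yaw ruling.

\subsection{The surge ruling with $\kappa\neq0$}\label{surge1}

For the surge ruling, $r=\dot\theta$ and $v-rp=\dot q$ are affine in $z_h$ by \eqref{affine}. For any value of $\kappa$ there are two cases.
\begin{itemize}
\item[(a)] $\ord r<h$. Here we take $s=v-rp$. It is non-constant on $h$-lines, since $s'=-(1+\gamma)r-\gamma\kappa v\neq0$.
\item[(b)] $\partial_hr\neq0$. Here we take $s=r$. There are functions $v_0,p_0$ of order less than $h$ with $v-rp=v_0-rp_0$. Put $X=p-p_0$, which we may assume nonzero. Then
\begin{equation}\label{caseb}
r=\frac{v-v_0}{X},\qquad v'=-\gamma\Big(\frac{v-v_0}{X}+\kappa v\Big).
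\end{equation}
\end{itemize}

Now let $\kappa\neq0$. In case (a), equation \eqref{vprime} gives $v=-r/\kappa+nE$, where $E=e^{-\gamma\kappa p}$ and $\ord n<h$. By Lemma \ref{key} with $\alpha=(r,n)$, the functions $1,E,s,sE$ of $p$ are dependent. But $s=nE-r/\kappa-rp$ with $r\neq0$. The terms in $p$ and $pE$ force the coefficients of $s$ and $sE$ in any relation to vanish, and $1,E$ are independent. So case (a) is impossible.

In case (b), the solution of \eqref{caseb} is
\begin{equation}\label{Vb}
v=\frac{n+v_0\Sigma}{M},\qquad M=|X|^\gamma e^{\gamma\kappa X},
\end{equation}
where $\Sigma(X)$ is a fixed primitive of $\gamma M/X$ and $\ord n<h$. With $\alpha=(n,v_0,p_0)$, the derivatives $V_{\alpha_i}$ are $1/M$, $\Sigma/M$ and $-v'$. Lemma \ref{key} is then contradicted by the following lemma, proved in Appendix \ref{appB}.

\begin{lemma}\label{gamma}
Let $\gamma>0$ and $\kappa\neq0$. Let $v(X)$ be given by \eqref{Vb} with constants $n,v_0$, on an interval not containing $0$, and suppose that $r=(v-v_0)/X$ is non-constant. Then $1,\ \Sigma,\ Mv',\ r,\ r\Sigma,\ rMv'$ are linearly independent.
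\end{lemma}

Thus a parametrization can exist only if $\kappa=0$.

\subsection{The surge ruling with $\kappa=0$}\label{surge2}

\emph{Case (b).} Equation \eqref{caseb} gives
\[
v=v_0+\eta,\qquad\eta=n|X|^{-\gamma},\qquad r=\eta/X,
\]
with $n\neq0$ and $\ord n<h$. On each $h$-line, $r$ is a constant multiple of $|\eta|^\rho$, where $\rho=1+1/\gamma$. Because $\rho>1$, the functions $1,\eta,r,\eta r,r^2$ are multiples of powers of $|\eta|$ with the distinct exponents
\begin{equation}\label{exponents}
0,\quad1,\quad\rho,\quad\rho+1,\quad2\rho .
\end{equation}
Let $\mathcal S$ be the span of these five powers. Equation \eqref{alphadot} reads
\begin{equation}\label{bb}
\dot v_0+\gamma r\dot p_0+\eta\,\dot n/n=\gamma r^2q+(kv_0+k\eta+c_1)r-\vf(v_0+\eta).
\end{equation}
On an $h$-line $\dot v_0,\dot p_0,\dot n$ are affine in $r$, so $\eta\mapsto\vf(v_0+\eta)$ belongs to $\mathcal S$ there.

The function $v_0$ is not constant. Otherwise Lemma \ref{key} with $\alpha=(n,p_0)$ would make $\eta,r,\eta r,r^2$ dependent. Hence $(v_0,\eta)$ covers an open rectangle, and we shrink $\CU$ into its preimage. Membership of $\mathcal S$ is a linear differential equation in $\eta$ whose coefficients do not involve $v_0$. Differentiating it with respect to $v_0$ shows that every derivative of $\eta\mapsto\vf(v_0+\eta)$ also belongs to $\mathcal S$.

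If this function contained a power with exponent greater than $1$, then it or one of its derivatives would contain a power with exponent in $(0,1)\cup\{2\}$. No such exponent occurs in \eqref{exponents}, since $\gamma\neq1$. Therefore $\vf(v)=\vf_0+\vf_1v$ on the range of $v$, with constants $\vf_0,\vf_1$.

Now separate the terms in $\eta$ and $\eta r$ in \eqref{bb} from the others. With $u_0=\dot p_0-rq$ we find
\[
\dot n/n=kr-\vf_1,\qquad
\dot v_0=-\gamma u_0r+kv_0r+c_1r-\vf_0-\vf_1v_0 .
\]
We also have $\dot q=v_0-rp_0$. So $p_0,q,\theta,u_0,v_0,r$ satisfy \eqref{pq} and the sway equation of a vessel \eqref{usv} with the same $\gamma$ and with affine damping.

These new variables are unconstrained. Indeed, $n$ is a constant multiple of $e^{k\theta-\vf_1t}$ and $|X|^{1+\gamma}=|n/r|$, so $X$ is a function of $t,\theta,r$. The substitution
\[
p_0=p-X,\qquad v_0=v-rX,\qquad u_0=u-\dot X
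\]
is then an invertible change of the variables \eqref{free}.

We have thus produced a second parametrization. In it $p_0,q,\theta,v_0$ have order at most $h-1$, and $\partial_{h-1}\theta=\partial_hr\neq0$. It therefore has the yaw ruling, contrary to Subsection \ref{yaw}. So case (b) is impossible.

\medskip
\emph{Case (a).} Here $v'=-\gamma r$, so $m=v+\gamma rp$ has order less than $h$. From \eqref{usv} and \eqref{pq},
\begin{equation}\label{qm}
\dot q=m-(1+\gamma)rp,\qquad\dot m=\gamma p\dot r+\gamma r^2q+f(v,r).
\end{equation}
The first equation shows that $\ord q=h-1$, and that $p$ and $v$ are affine and non-constant in $z_h$. Applying $\partial_h^3$ to the second shows that the third derivative of $\vf$ vanishes on the range of $v$. We replace $\vf$ by the polynomial $\vf_0+\vf_1v+\vf_2v^2$ with which it agrees there.

Put $\omega=\gamma/(1+\gamma)$, so that $\gamma rp=\omega(m-\dot q)$ and $v=m-\omega(m-\dot q)$. Expanding $f(v,r)$ about $v=m$ turns the second equation of \eqref{qm} into
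\begin{equation}\label{mdot}
\dot m=(m-\dot q)\chi+\gamma r^2q+f(m,r),
\end{equation}
where
\begin{equation}\label{chi}
\chi=\omega\big(\dot\Lambda+(2-\omega)\vf_2m-kr+\vf_1\big),\qquad
\Lambda=\ln|r|+\omega\vf_2q .
\end{equation}
The functions $\dot m,\dot q,\chi$ are affine in $z_h$, and $\partial_h\dot q\neq0$. Applying $\partial_h^2$ to \eqref{mdot} gives $\partial_h\chi=0$. Hence $\ord\Lambda<h-1$. Also $\ord\theta<h-1$, because $\ord r<h$.

Suppose that $\vf_2\neq0$. Use $q$ as the parameter on $(h-1)$-lines, and put $E=e^{-\omega\vf_2q}$. The function $r=\dot\theta=\pm e^\Lambda E$ is affine and non-constant in $z_{h-1}$. So by \eqref{affine}, the total derivative of any function of order less than $h-1$ is affine in $E$ on these lines. This applies in particular to $\dot\Lambda$. Applying $\partial_h$ to \eqref{mdot} now gives
\[
dm/dq=-\chi=-(2-\omega)\omega\vf_2\,m+(\text{an affine function of }E).
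\]
As $1<2-\omega<2$, it follows that $m=\alpha_1+\alpha_2E+\alpha_3E^{2-\omega}$ with $\ord\alpha_i<h-1$. Substituting in \eqref{mdot},
\[
\dot\alpha_1+\dot\alpha_2E+\dot\alpha_3E^{2-\omega}-m\chi-f(m,r)=\gamma e^{2\Lambda}\,qE^2 .
\]
On an $(h-1)$-line the left side is a finite linear combination of real exponentials in $q$, and the right side is not. This contradiction shows that $\vf_2=0$.

Hence $\Lambda=\ln|r|$, so $\ord r<h-1$, and we have obtained
\begin{equation}\label{orders}
\ord u=h+1,\qquad\ord q=h-1,\qquad\ord m\le h-1,\qquad\ord\theta\le h-3 .
\end{equation}

The whole argument can be started on any open subset of the original domain. So the second derivative of $\vf$ vanishes at the values that $v$ takes on a dense subset, and by continuity at all its values. This establishes the following.

\begin{theorem}\label{necessary}
Assume \eqref{hyp}. If \eqref{usv} has a parametrization, of any order and by any number of functions, then $\kappa=0$ and $d^2\vf/dv^2$ vanishes at every value taken by $v$.
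\end{theorem}

For example, under \eqref{hyp}, cross-flow drag $\vf=\beta v+\varepsilon v|v|$ prevents dynamic feedback linearization on every open set, however small $\varepsilon\neq0$ may be. So does cubic damping, and so does any nonzero multiple of $uv$ in the sway equation.

\section{Flat Parametrization of Minimal Order}\label{flat}

Let $\kappa=0$, and let $\vf=\vf_0+\vf_1v$ on an open interval $J$. Write
\[
f=f_1v+f_0,\qquad f_1=kr-\vf_1,\qquad f_0=c_1r+c_2r^2-\vf_0 .
\]
For $v\in J$ and $r\neq0$, equations \eqref{qm} and \eqref{mdot} are identities of the system \eqref{usv}, whatever the value of $c_2$, and $\chi=\omega(\dot r/r-f_1)$. Define
\begin{equation}\label{w}
w=v+\gamma rp+\chi q,\qquad\Delta=\dot\chi+\gamma r^2-\chi(\chi+f_1).
\end{equation}
For the model of \cite{KV}, the function $rw$ is the order 4 flat output found there, written in body-frame coordinates. Since $w=m+\chi q$, equation \eqref{mdot} gives
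\begin{equation}\label{wdot}
\dot w=(\chi+f_1)w+\Delta q+f_0 .
\end{equation}
Note that $\Delta$ depends only on $r,\dot r,\ddot r$, and is affine in $\ddot r$ with coefficient $\omega/r$.

Take $\dot r=F_2+u_2$ as a new input and prolong it four times. The extended system has the ten states $\theta,\dots,\theta^{(5)},w,q,p,u$ and the inputs $u_1,\theta^{(6)}$. By \eqref{wdot}, \eqref{qm} and \eqref{pq},
\[
\dot w=\Delta q+\cdots,\qquad\ddot w=Kp+\cdots,\qquad w^{(3)}=Ku+\cdots,\qquad w^{(4)}=Ku_1+\cdots,
\]
where $K=-(1+\gamma)r\Delta$. In $w^{(j)}$ the omitted terms involve only $\theta,\dots,\theta^{(j+2)}$ and earlier members of the list $w,q,p,u,u_1$. So wherever $r\Delta\neq0$, the extended system is in Brunovsky normal form, with a $w$-chain of order 4 and a $\theta$-chain of order 6.

It remains to show that nothing smaller is possible. Take any parametrization, again with $c_2=0$. By Theorem \ref{necessary} we may shrink $\CU$ so that \eqref{wdot} holds and $\Delta\neq0$. We may also arrange that each component $z^i$ either does not occur or satisfies \eqref{orders} with its own value $h=h_i$. At least two components occur, since otherwise the $2j+2$ functions $u,r,\dots,u^{(j)},r^{(j)}$ would depend on only $j+O(1)$ variables.

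\emph{Every component that occurs has $h_i\ge2$.} If $\theta$ depends on $z^i$, then $h_i\ge3$ by \eqref{orders}. If it does not, then $\chi,f_0,f_1,\Delta$ are independent of $z^i$, whereas $q$ is not. Then \eqref{wdot} shows that $w$ depends on $z^i$, and $h_i-1=\ord q=\ord w+1\ge1$.

\emph{Some component has $h_i\ge4$.} Suppose that all $h_i\le3$. By \eqref{orders}, $\theta$ depends only on $t,z^1_0,\dots,z^N_0$, and $q,m,\chi,w$ have order at most 2 in every component. Since $\theta$ is not a function of $t$ alone, a time-dependent point transformation of the $z^i$ makes $\theta=z^1$ and preserves this bound.

Now $w$ depends on some other component, say $z^2$. Otherwise \eqref{wdot} would make $q$ a function of $t,\theta,r,\dot r,\dots$. If $j$ is the order of $w$ in $z^2$, then \eqref{wdot} gives
\[
\Delta\,\frac{\partial q}{\partial z^2_{j+1}}=\frac{\partial w}{\partial z^2_j}\neq0 .
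\]
Both partial derivatives are independent of $z^1_3=\ddot r$, but $\Delta$ is not. This is a contradiction.

By \eqref{orders}, the input $u_1=\dot u-F_1$ has order $h_i+2$ in $z^i$. So for a linearizing compensator $\ell_i\ge h_i+2$, and \eqref{count} gives $\dim\zeta\ge4$. Together with Theorem \ref{necessary}, this proves our main result.

\begin{theorem}\label{main}
Consider the vessel \eqref{usv} with $\gamma>0$ and $\gamma\neq1$.
\begin{enumerate}
\item[(i)] It is dynamic feedback linearizable on some open set if and only if $\kappa=0$ and $\vf$ is affine on some open interval.
\item[(ii)] If $\kappa=0$ and $\vf$ is affine on the open interval $J$, then $[w,\theta]$ is a flat output wherever $v\in J$ and $r\Delta\neq0$. There the vessel is linearized by a compensator with four states, with chains of orders 4 and 6.
\item[(iii)] Every regular linearizing compensator has at least four states. Its Brunovsky normal form has one chain of order at least 6 and another of order at least 4. This includes compensators that depend on time, are not endogenous, or have more than two inputs.
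\end{enumerate}
\end{theorem}

In particular, the compensator of \cite{KV} is optimal for all their parameter values with $\gamma_1>0$ and $\gamma_1\neq1$, their $\gamma_1$ being our $\gamma$. Theorem \ref{main} does not decide whether some other flat output is regular at points where $r\Delta=0$, such as points of straight-line motion.

\appendix

\section{Proof of Lemma \ref{picard}}\label{appA}

Let $\epsilon$ be a regular parameter on the arc. The linear relations among the functions \eqref{six} form the kernel of their Gram matrix on a fixed compact interval. This matrix is smooth in $\epsilon$, so it has locally constant rank on a dense open set. By continuity it suffices to prove the lemma on that set. There we can choose, locally, a nontrivial relation
\[
B=sA,\qquad A=a_1+a_2S+a_3I,\qquad B=b_1+b_2S+b_3I,
\]
with real coefficients smooth in $\epsilon$. By \eqref{IS}, and because $s$ is non-constant, the functions $1,S,I$ are independent. Hence $A\not\equiv0$.

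\medskip
\emph{Step 1: a new parameter.} Choose $\vt_0$ with $A\neq0$, and define $T$ near $\vt_0$ by $dS/dT=A$ and $T(\vt_0)=0$. By \eqref{IS},
\[
S_T=a_1+a_2S+a_3I,\qquad I_T=b_1+b_2S+b_3I .
\]
This system has constant coefficients. So $S,I,A,B$, and their derivatives in $\epsilon$ at fixed $T$, extend to entire functions of $T\in\mathbb C$.

The pair $(A,B)$ is a nonzero solution of
\[
A_T=a_2A+a_3B,\qquad B_T=b_2A+b_3B,
\]
so $A$ and $B$ have no common zero. If $A$ has a zero, then $a_3\neq0$, since otherwise $A\equiv0$. Hence $A_T\neq0$ at that zero. Moreover $s_T=(AB_T-BA_T)/A^2$. The numerator is the Wronskian of the two solutions $(A,B)$ and $(A_T,B_T)$. It is not identically zero, so it vanishes nowhere. In summary,
\begin{equation}\label{facts}
\text{each zero of $A$ is simple and is a simple pole of $s$, and $s_T$ has no zeros.}
\end{equation}

\medskip
\emph{Step 2: $\tau$ is meromorphic in $T$.} Let $\delta$ denote differentiation in $\epsilon$ at fixed $\vt$, or equivalently at fixed $S$. For a function $F(T,\epsilon)$ we have $\delta F=F_\epsilon-F_TS_\epsilon/A$. Thus $\delta I$ and $\delta s$ are meromorphic on $\mathbb C$. By \eqref{V} and the identity $-\gamma\mu I=-\gamma u+kv+c_1$, so are
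\[
\frac{\delta v}{\mu}=\delta n-\gamma S\,\delta\xi,\qquad
\frac{\delta u}{\mu}=\delta I+\frac k\gamma\,\frac{\delta v}{\mu}.
\]
The first equation of \eqref{line} gives $(\delta u+\ii\,\delta v)e^{\ii\vt}=\delta\xi+\ii\,\delta s$, whence
\[
\tau=\frac{\delta s\,\delta u-\delta\xi\,\delta v}{\delta\xi\,\delta u+\delta s\,\delta v}.
\]
For small real $T$ the denominator equals $|\delta u+\ii\,\delta v|^2\cos\vt$. It is not identically zero, because $(\delta n,\delta\xi)\neq0$. Dividing numerator and denominator by $\mu$ shows that $\tau$ extends to a non-constant meromorphic function on $\mathbb C$. It satisfies $\tau(\overline T)=\overline{\tau(T)}$.

\medskip
\emph{Step 3: residues.} By \eqref{V},
\[
A=S_T=\tau_T(1+\tau^2)^{(\gamma-1)/2}e^{-k\arctan\tau}
\]
for small real $T$. Logarithmic differentiation gives the identity of meromorphic functions
\begin{equation}\label{logder}
\frac{A_T}{A}=\frac{\tau_{TT}}{\tau_T}+\frac{(\gamma-1)\tau-k}{1+\tau^2}\,\tau_T .
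\end{equation}
By \eqref{facts}, the left side has residue $0$ or $1$ at every point. At a pole of $\tau$ of order $j$, the right side would have residue $-1-\gamma j<0$. So $\tau$ is entire.

By Picard's little theorem, a non-constant entire function omits at most one complex value. Hence $\tau$ takes one of the values $\pm\ii$, and by symmetry both. Let $\tau(T_0)=\ii$ with multiplicity $j$. The right side of \eqref{logder} has residue
\[
\tfrac12\,j(\gamma+1+\ii k)-1
\]
at $T_0$. Therefore $k=0$ and $j(\gamma+1)\in\{2,4\}$. The value $2$ is excluded by \eqref{hyp}. So $j(\gamma+1)=4$, the function $A$ vanishes at $T_0$, and $s$ has a simple pole there.

By \eqref{line} with $k=0$, the meromorphic function
\[
L=(1+\tau^2)\,s_T/\tau_T-(1-\gamma)(\xi+s\tau)
\]
equals $c_1/\cos\vt$ for small real $T$. Thus $L^2=c_1^2(1+\tau^2)$ on $\mathbb C$, and $L$ has no poles. Its residue at $T_0$ is $\ii(\gamma-1-2/j)$ times that of $s$, so $j(\gamma-1)=2$. It follows that $j=1$ and $\gamma=3$. Then $1+\tau^2$ has a simple zero at $T_0$, which forces $c_1=0$.

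\medskip
\emph{Step 4: the case $\gamma=3$, $k=c_1=0$.} Here $S=\tau+\tau^3/3$, and \eqref{us} and \eqref{V} give
\[
s=\frac{n-2\xi\tau}{1+\tau^2},\qquad
\frac{ds}{d\tau}=\frac{2(\xi\tau^2-n\tau-\xi)}{(1+\tau^2)^2}.
\]
If $\xi\neq0$, the last numerator has two distinct real roots. By Picard's theorem $\tau$ takes one of them at some point, and there $s_T=0$, contrary to \eqref{facts}. Hence $\xi=0$. \qed

\section{Proof of Lemma \ref{gamma}}\label{appB}

Put $\lambda=\gamma\kappa$, and suppose that
\begin{equation}\label{rel}
(a_1+b_1r)+(a_2+b_2r)\Sigma+(a_3+b_3r)Mv'=0 .
\end{equation}
We show that all six coefficients vanish, even if they are allowed to be complex.

Continue all the functions analytically in $X\neq0$ to the real half-line $\lambda X<0$. There $M$ is a nonzero constant multiple of $|X|^\gamma e^{\lambda X}$. Adding a complex constant to $\Sigma$, and adjusting $n$ so that $v$ is unchanged, does not affect the span of the six functions. So we may assume that $\Sigma\to0$ at infinity. Then $M$ and $\Sigma$ are exponentially small at infinity, and $\Sigma/M\sim\gamma/(\lambda X)$. As $X\to0$, the function $\Sigma$ has a finite nonzero limit, because $\gamma M/X$ is integrable on the half-line and has constant argument. Note also that
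\[
Mv'=\gamma v_0M/X-(\lambda+\gamma/X)(n+v_0\Sigma).
\]

Suppose first that $n\neq0$. At infinity, $r\sim n/(XM)$ grows exponentially. Dividing \eqref{rel} by $r$ shows that $b_1-b_3n(\lambda+\gamma/X)$ is exponentially small, so $b_1=b_3=0$. Then
\[
a_1-a_3n(\lambda+\gamma/X)+b_2r\Sigma
\]
is exponentially small, while $r\Sigma\sim n\gamma/(\lambda X^2)$. This gives $a_1=a_3=b_2=0$, and finally $a_2=0$.

Suppose next that $n=0$. Then $v_0\neq0$, since $r$ is non-constant. At infinity $r\sim-v_0/X$, while $\Sigma$ and $Mv'$ are exponentially small. Hence $a_1=b_1=0$. Dividing \eqref{rel} by $\Sigma=Mv/v_0$ leaves a relation among
\[
1,\quad v'/v,\quad r,\quad rv'/v .
\]
As $X\to0$, these are asymptotic to nonzero multiples of $1$, $|X|^{-1}$, $|X|^{-1-\gamma}$ and $|X|^{-2-\gamma}$. The exponents are distinct, so the relation is trivial. \qed

\section{Remark on the excluded value $\gamma=1$}\label{appC}

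The hypothesis $\gamma\neq1$ cannot be removed from Theorem \ref{main}. The linearly damped hovercraft has the flat output $[x,y]$ and is linearized by adding only two integrators \cite{SRA}, \cite[Appendix B]{KV}. For that vessel the quantity $(1-\gamma)u+kv+c_1$ in \eqref{line} vanishes identically. The velocity $P$ can then be constant on $h$-lines, and the yaw ruling does occur. We make no claim about the other members of \eqref{usv} with $\gamma=1$.

\end{document}
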